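\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pn}{\mathbb{P}_n}
\newcommand{\pr}{\mathrm{pr}}
\newcommand{\var}{\mathrm{var}}
\newcommand{\T}{\mathrm{\scriptscriptstyle T}}
\newcommand{\fps}{\mathrm{fps}}
\newcommand{\eps}{\mathrm{eps}}
\newcommand{\indep}{\mathrel{\perp\!\!\!\perp}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cT}{\mathcal{T}}

\title{\bf A short proof of the variance ordering for improved doubly robust estimators with predictive covariates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Observational studies often record covariates that predict the outcome but play no part in treatment assignment. Luo, Shi, Li, Wang and Geng (2024) studied doubly robust (DR) estimators of the average treatment effect whose outcome parameters minimize the asymptotic variance. They showed that, with correct propensity score models, neither estimating the propensity score nor adding such covariates increases that variance. We give a short, self-contained proof of this theorem under both of its alternative conditions on the outcome models. One identity in the potential outcomes shows that the four variances are minima of the same weighted squared error over four sets of functions, and the theorem follows by comparing the sets. The proof needs no matrix inversion, information equality or semiparametric efficiency bound. An example shows that the ordering can fail for the usual least squares DR estimator, which answers a question raised by those authors.
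\end{abstract}

\section{Introduction}

In an observational study, adjusting for the confounders is enough to identify the average treatment effect (ATE) \citep{RR83}. Other baseline covariates may predict the outcome while being independent of the treatment given the confounders. Such covariates matter only for precision. Adding them to a correct propensity score model cannot increase the asymptotic variance of inverse probability weighting \citep{LD04}, and adding them to the adjustment set cannot increase the semiparametric efficiency bound \citep{Hahn04,RS20}.

Doubly robust (DR) estimators combine a propensity score model with an outcome model \citep{RRZ94,BR05}. When the outcome model is wrong, their precision depends on how it is fitted, which suggests choosing its parameters to minimize the asymptotic variance \citep{RvdL08,CTD09,RLSR12}. \citet{Luo24} developed such improved estimators for the ATE. Their main result, Theorem 4, orders four of them, according to whether the predictive covariates are used and whether the propensity score is known or estimated. The proof draws on six sections of their supplement (S1, S2, S5, S6, S10 and S11). It involves two influence function expansions, a term-by-term variance calculation, the inverse of a partitioned information matrix and a comparison of efficiency bounds.

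We know of no other written proof of the whole theorem, but a shorter one can be assembled from semiparametric theory. Maximum likelihood estimation of the propensity score replaces an influence function by its residual after projection on the scores \citep{Pierce82,RRZ94,Tsiatis06,Lok21}, and one can then compare projections. That route has three inputs. The first is the projection formula, usually derived by linearizing the likelihood equations and applying two information equalities. The second is that estimating the outcome parameters has no first-order effect. The third is the optimality of the augmentation term built from the true outcome regression.

In this paper we obtain the first two from a single use of the product rule, and replace the third by the fact that a conditional mean minimizes squared error. The ingredients have precedents. The weighted average of potential outcomes and the squared error used below appear in \citet{WGB18} for experiments with known assignment probabilities. Subtracting a multiple of the score is the orthogonalization of \citet{Neyman59}; see also \citet[Section 5.3]{Lok21} on changing the estimating equations while keeping the estimator. \citet{CTD09} absorb the effect of an estimated propensity score into an enlarged outcome model. The result closest to our Lemma \ref{lem:risk} is Proposition 1 of \citet{SMDW23}, a least squares formula for the variance of inverse probability weighting under a logistic model. Our contribution is to write the potential outcome identity at every value of the working parameters, with the score term included, so that it can be differentiated. The asymptotic expansion, the variance and all four comparisons then come from that one identity.

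Section \ref{sec:setup} describes the setting and the estimators. Section \ref{sec:main} states the variance formula, an example and the theorem. Section \ref{sec:dis} discusses the scope of the argument. Complete proofs are in the supplementary material that follows the references.

\section{Set up}
\label{sec:setup}

\subsection{Notation and assumptions}

Let $Z$ be a binary treatment, $Y_0$ and $Y_1$ square-integrable potential outcomes, and $Y=ZY_1+(1-Z)Y_0$. Let $X$ denote the confounders and $W$ the predictive covariates. We observe $n$ independent copies of $(X,W,Z,Y)$ and write $\Pn$ for the sample average. The target is $\tau=\E(Y_1-Y_0)$, and the true propensity score is $e=\pr(Z=1\mid X)$. Assumptions \ref{as:ign}--\ref{as:out} are those of \citet{Luo24}.

\begin{assumption}
\label{as:ign}
$Z\indep (Y_0,Y_1)\mid X$, and $0<e<1$ almost surely.
\end{assumption}

\begin{assumption}
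\label{as:pred}
$Z\indep (W,Y_0,Y_1)\mid X$.
\end{assumption}

Together they say that, given $(X,W,Y_0,Y_1)$, the treatment is a Bernoulli variable with success probability $e\in(0,1)$.

\subsection{Conditions on the working models}

The propensity score models are $e_X(X;\alpha)$ and $e_W(X,W;\alpha,\gamma)$. As in \citet[Section 2.2]{Luo24}, the second extends the first, and we take them to be correctly specified:
\begin{equation}
\label{eq:ps}
e_W(X,W;\alpha,0)=e_X(X;\alpha)\ \text{ for all }\alpha,\qquad e_X(X;\alpha_0)=e .
\end{equation}
The outcome models are $Q_X(X,z;\beta)$ and $Q_W(X,W,z;\delta)$. They may be nonlinear in their parameters.

\begin{assumption}
\label{as:out}
At least one of the following holds.
\begin{itemize}
\item[(i)] For each $\beta$ there is a $\delta$ with $Q_W(X,W,z;\delta)=Q_X(X,z;\beta)$ for $z=0,1$.
\item[(ii)] There is a $\delta_0$ with $Q_W(X,W,z;\delta_0)=\E(Y\mid X,W,Z=z)$ for $z=0,1$.
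\end{itemize}
\end{assumption}

Under (i), both outcome models may be wrong. Under (ii), they need not be nested.

\subsection{The four estimators}

We treat the four estimators together by writing $p_\theta$ for the propensity score model and $q_{z,b}$ for the outcome model, as in the following table. The labels `fps' and `eps' indicate a propensity score that is fixed at its true value or estimated.
\begin{center}
\begin{tabular}{ccccc}
\hline
Asymptotic variance & $p_\theta$ & True value $\theta_0$ & $q_{z,b}$ & $b$\\
\hline
$\Sigma_X^{\fps}(\beta)$ & $e$ & none & $Q_X(X,z;\beta)$ & $\beta$\\
$\Sigma_X^{\eps}(\beta)$ & $e_X(X;\alpha)$ & $\alpha_0$ & $Q_X(X,z;\beta)$ & $\beta$\\
$\Sigma_W^{\fps}(\delta)$ & $e$ & none & $Q_W(X,W,z;\delta)$ & $\delta$\\
$\Sigma_W^{\eps}(\delta)$ & $e_W(X,W;\alpha,\gamma)$ & $(\alpha_0,0)$ & $Q_W(X,W,z;\delta)$ & $\delta$\\
\hline
\end{tabular}
\end{center}
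Put $\eta=(\theta,b)$ and $\dot p_\theta=\partial p_\theta/\partial\theta$. The DR summand and the likelihood score are
\begin{equation}
\label{eq:psi}
\psi_\eta=q_{1,b}-q_{0,b}+\frac{Z(Y-q_{1,b})}{p_\theta}-\frac{(1-Z)(Y-q_{0,b})}{1-p_\theta},
\qquad
S_\theta=\frac{(Z-p_\theta)\,\dot p_\theta}{p_\theta(1-p_\theta)} .
\end{equation}
The DR estimator is $\hat\tau=\Pn\psi_{\hat\eta}$, where $\hat\eta=(\hat\theta,\hat b)$ and the maximum likelihood estimator $\hat\theta$ solves $\Pn S_{\hat\theta}=0$. In the two `fps' rows there is no $\theta$, and all terms containing $\dot p_\theta$ or $S_\theta$ are omitted.

Let $b^*$ be the probability limit of $\hat b$ and let $\eta^*=(\theta_0,b^*)$. \citet{Luo24} work under the usual regularity conditions without listing them. We use the following throughout, at each value $b^*$ considered.
\begin{itemize}
\item[(R1)] $\hat\eta-\eta^*=O_p(n^{-1/2})$.
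\item[(R2)] $\psi_{\eta^*}$ and $S_{\theta_0}$ are square integrable. On a ball around $\eta^*$, the function $p_\theta$ lies in $(0,1)$ and is twice continuously differentiable, $q_{z,b}$ is continuously differentiable, and the first derivatives of $\psi_\eta$ and $S_\theta$ are bounded by an integrable random variable.
\end{itemize}
For $\hat\theta$, condition (R1) is weaker than the linear expansion that those authors take as standard.

\section{Improved DR estimators with fixed or estimated propensity score}
\label{sec:main}

\subsection{General strategy}

Define
\[
w=\frac{1}{e(1-e)},\qquad U=(1-e)Y_1+eY_0,\qquad h_b=(1-e)q_{1,b}+e\,q_{0,b},
\]
so that $h_b$ is the prediction of $U$ supplied by the outcome model. For any function $h$ of $(X,W)$, let
\begin{equation}
\label{eq:L}
L(h)=\var(Y_1-Y_0)+\E\{w(U-h)^2\}.
\end{equation}
The criterion $L$ does not depend on any working model.

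\begin{lemma}
\label{lem:risk}
Under Assumptions \ref{as:ign} and \ref{as:pred} and condition \eqref{eq:ps}, each of the four estimators satisfies $\sqrt n(\hat\tau-\tau)\stackrel{d}{\to}N\{0,\Sigma(b^*)\}$, where
\begin{equation}
\label{eq:var}
\Sigma(b)=\min_c L(h_b+c^\T\dot p_{\theta_0}).
\end{equation}
For a fixed propensity score, this reads $\Sigma(b)=L(h_b)$.
\end{lemma}

The proof is in Section \ref{sec:pf-lem}. In words, estimating the propensity score corrects the prediction $h_b$ by a weighted linear regression on $\dot p_{\theta_0}$. The variances in \eqref{eq:var} are the same as those that \citet{Luo24} define through explicit influence functions, as we check after the proof.

\subsection{Comparative analysis of the two adjustment sets}

Taking $c=0$ in \eqref{eq:var} shows that, for a given limit $b^*$, estimating the propensity score never increases the variance. The effect of adding $W$ depends on how the outcome model is fitted. \citet[Section 7]{Luo24} leave open whether their ordering extends to the usual DR estimator, which uses ordinary least squares. It does not.

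\begin{example}
\label{ex:ols}
Let $X$ and $W$ be independent and uniform on $\{-1,1\}$, let $\pr(Z=1\mid X,W)=1/2+X/4$, and let $Y_0=Y_1=XW$. Use logistic propensity score models with regressors $(1,X)$ and $(1,X,W)$, and linear outcome models with the same regressors, fitted separately in each arm. Assumptions \ref{as:ign}, \ref{as:pred} and \ref{as:out}(i) hold, as does \eqref{eq:ps} with $\alpha_0=(0,\log 3)$. Here $w=16/3$ and $U=XW$.

Since $W$ has mean zero and is independent of $(X,Z)$, the least squares coefficients of $1$ and $X$ tend to zero in both outcome models. The coefficient of $W$ in arm $z$ tends to $\E(X\mid Z=z)=z-1/2$. Thus $h_{b^*}=0$ without $W$, while $h_{b^*}=(1-2e)W/2=-XW/4$ with $W$. In both cases $U-h_{b^*}$ is a multiple of $XW$. It is therefore orthogonal to the components of $\dot p_{\theta_0}$, which are multiples of $1$, $X$ and $W$, so $c=0$ is optimal in \eqref{eq:var}. Whether the propensity score is fixed or estimated, adding $W$ raises the asymptotic variance from $16/3$ to $(16/3)(5/4)^2=25/3$.

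The same larger model also contains $q_1=-2W$, $q_0=2W$. This choice gives $h_b=XW=U$ and asymptotic variance zero.
\end{example}

The improved estimators avoid this loss by minimizing the variance itself. Let $\beta^{\fps}$, $\beta^{\eps}$, $\delta^{\fps}$ and $\delta^{\eps}$ minimize $\Sigma_X^{\fps}$, $\Sigma_X^{\eps}$, $\Sigma_W^{\fps}$ and $\Sigma_W^{\eps}$, respectively.

\begin{theorem}[{\citealp[Theorem 4]{Luo24}}]
\label{thm:main}
Under Assumptions \ref{as:ign}--\ref{as:out} and condition \eqref{eq:ps},
\begin{gather*}
\Sigma_W^{\eps}(\delta^{\eps})\le\Sigma_X^{\eps}(\beta^{\eps})\le\Sigma_X^{\fps}(\beta^{\fps}),\\
\Sigma_W^{\eps}(\delta^{\eps})\le\Sigma_W^{\fps}(\delta^{\fps})\le\Sigma_X^{\fps}(\beta^{\fps}).
\end{gather*}
\end{theorem}

The proof is in Section \ref{sec:pf-thm}. It does not require unique minimizers, and it gives the same inequalities for the infima when minimizers do not exist. The last inequality is Theorem 2 of \citet{Luo24}, which therefore needs no separate argument.

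\section{Discussion}
\label{sec:dis}

We have derived the variance ordering from one prediction problem. All four estimators predict $U$ under the same loss. Estimating the propensity score enlarges the set of available predictions. Adding $W$ either enlarges that set or supplies the best prediction of all. Ordinary least squares minimizes a different loss, which is why a larger model can do worse in Example \ref{ex:ols}.

Like the original theorem, Theorem \ref{thm:main} compares variances at their population minimizers under correct propensity score models. Lemma \ref{lem:risk} transfers the comparison to any root-$n$ consistent estimators of those minimizers. The particular estimating equations of \citet{Luo24}, and their behavior under a wrong propensity score model, are separate results that we neither use nor reprove.

\newpage
\setcounter{section}{0}
\setcounter{equation}{0}
\renewcommand{\thesection}{S\arabic{section}}
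\renewcommand{\theequation}{S\arabic{equation}}
\begin{center}
{\Large\bf Supplementary Material}
\end{center}

\section{The proof of Lemma \ref{lem:risk}}
\label{sec:pf-lem}

\begin{proof}
Fix a vector $c$ and put $f_\eta=\psi_\eta-c^\T S_\theta$. Since $\Pn S_{\hat\theta}=0$, we have $\hat\tau=\Pn f_{\hat\eta}$ whatever $c$ is. Substituting $Z=1$ and $Z=0$ in \eqref{eq:psi} verifies that, for every $\eta$,
\begin{equation}
\label{eq:id}
f_\eta=Y_1-Y_0+(Z-p_\theta)\,g_\eta,\qquad
g_\eta=\frac{Y_1-q_{1,b}}{p_\theta}+\frac{Y_0-q_{0,b}}{1-p_\theta}-\frac{c^\T\dot p_\theta}{p_\theta(1-p_\theta)} .
\end{equation}
We drop subscripts for values at $\eta^*$, so that $p=e$ and $g=w(U-h-c^\T\dot p)$, and write $\nabla$ for the gradient in $\eta$. Given $(X,W,Y_0,Y_1)$, the only random quantity in \eqref{eq:id} is $Z$, which has mean $e$ and variance $1/w$. Conditioning on these variables therefore gives $\E(f)=\tau$ and
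\begin{align}
\var(f)&=\var(Y_1-Y_0)+\E(g^2/w)=L(h+c^\T\dot p),\label{eq:varf}\\
\E(\nabla f)&=\E\{(Z-e)\nabla g-g\nabla p\}=-\E(g\nabla p).\label{eq:grad}
\end{align}

Now choose $c$ to minimize \eqref{eq:varf}, which by (R2) is a finite nonnegative quadratic in $c$. Its normal equations are $\E(g\dot p)=0$. Since $p_\theta$ does not depend on $b$, equation \eqref{eq:grad} then gives $\E(\nabla f)=0$. By the mean value theorem and (R1), for some $\bar\eta$ between $\hat\eta$ and $\eta^*$,
\[
\hat\tau-\Pn f=(\Pn\nabla f_{\bar\eta})^\T(\hat\eta-\eta^*)=o_p(1)\,O_p(n^{-1/2}).
\]
To justify the $o_p(1)$, let $M_r=\sup_{\|\eta-\eta^*\|\le r}\|\nabla f_\eta-\nabla f\|$ for small $r>0$. With probability tending to one, $\|\Pn\nabla f_{\bar\eta}\|\le\|\Pn\nabla f\|+\Pn M_r$. This bound tends to $\E(M_r)$ by the law of large numbers, and $\E(M_r)\to0$ as $r\to0$ by (R2) and dominated convergence.

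The central limit theorem for $\Pn f$, with the variance \eqref{eq:varf}, completes the proof.
\end{proof}

\paragraph{Agreement with the original definitions.}
\citet[equations (4) and (9)]{Luo24} express $\Sigma(b^*)$ as $\var(\psi)$ for a fixed propensity score and as $\var(\psi-\mathcal D\mathcal H^{-1}S)$ for an estimated one, where $\mathcal D=-\E(\partial\psi/\partial\theta^\T)$ and $\mathcal H=\E(SS^\T)=\E(w\dot p\dot p^\T)$. Equation \eqref{eq:grad} with $c=0$ gives $\mathcal D^\T=\E\{w(U-h)\dot p\}$, so the normal equations read $\mathcal Hc=\mathcal D^\T$. By \eqref{eq:varf}, their expressions equal \eqref{eq:var}. This check uses only that the expressions are well defined. If they are taken as the definition of the four variances, Theorem \ref{thm:main} therefore holds without (R1) and (R2).

\section{The proof of Theorem \ref{thm:main}}
\label{sec:pf-thm}

\begin{proof}
Let $\cA_X$ and $\cA_W$ be the sets of predictions $h_b$ generated by $Q_X$ and $Q_W$. Let $\cT_X$ and $\cT_W$ be the linear spans of the components of $\dot p_{\theta_0}$ for $e_X$ and $e_W$. Differentiating \eqref{eq:ps} in $\alpha$ gives $\cT_X\subseteq\cT_W$. By Lemma \ref{lem:risk},
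\begin{align*}
\Sigma_X^{\fps}(\beta^{\fps})&=\inf_{\cA_X}L, &
\Sigma_X^{\eps}(\beta^{\eps})&=\inf_{\cA_X+\cT_X}L,\\
\Sigma_W^{\fps}(\delta^{\fps})&=\inf_{\cA_W}L, &
\Sigma_W^{\eps}(\delta^{\eps})&=\inf_{\cA_W+\cT_W}L.
\end{align*}
The theorem says that the entries of this array do not increase from left to right or from top to bottom.

From left to right the sets grow, because $\cT_X$ and $\cT_W$ contain zero. Under Assumption \ref{as:out}(i) they also grow from top to bottom, because $\cA_X\subseteq\cA_W$ and $\cT_X\subseteq\cT_W$.

Under Assumption \ref{as:out}(ii), Assumptions \ref{as:ign} and \ref{as:pred} give $Q_W(X,W,z;\delta_0)=\E(Y_z\mid X,W)$. Both sets in the bottom row therefore contain $m=\E(U\mid X,W)$. For every function $h$ of $(X,W)$, conditioning on $(X,W)$ gives
\[
L(h)=L(m)+\E\{w(m-h)^2\}\ge L(m).
\]
Hence both bottom entries equal $L(m)$, and both top entries are at least $L(m)$.
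\end{proof}

\end{document}
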